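# Traceless Removal of Image Watermarks: Fundamental Limits for No-Box Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion purification provably erases watermarks of small Wasserstein budget, whichever denoiser it uses. That guarantee compares purified watermarked images with *purified* real images. A deployed detector also sees untouched real images, so it can look for the trace of the attack itself. We show that removal without a trace requires learning the entire image distribution in total variation.

We study no-box attacks built from $n$ real images, with unlimited distortion and computation. Detectors may know the image distribution and the attack. The image distribution is drawn from any prior on a countable family of atomless laws that satisfy Gaussian isoperimetry, as the outputs of Lipschitz generators do.

For attacks with a Wasserstein certificate, the least expected trace is at most twice the learning error with $n$ images. It is at least the learning error with $n+1$ images, up to a logarithm and a dimension-free factor of optimal order. For arbitrary no-box attacks, erasing all watermarks of a given budget with a small enough trace implies learning from a dimension-free number of extra images. Finally, we find the critical budget in a Gaussian model where the attacker's generator is off by about $H$ nats. It has order $H^{-1/4}$. Below it, purification evades every detector. Above it, one watermark and one classifier together catch every no-box attack.

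## 1 Introduction

Generated images are now hard to tell from photographs, and two kinds of tools are used to identify them. A watermark is a signal planted by the provider of the generator. A classifier-based detector looks for departures from the statistics of real images.

Saberi et al. (2024) proved a limit for each tool separately. Let $\mathcal R$ and $\mathcal F$ be the distributions of real and watermarked images, and let $K$ add Gaussian noise and then denoise. They showed that no detector separates $K\mathcal F$ from $K\mathcal R$ when the Wasserstein distance $\mathsf W(\mathcal R,\mathcal F)$ is small relative to the noise. The bound holds for every denoiser. This suggests that an attacker with a modest model can defeat a provider with an excellent one.

However, the attacker needs $K\mathcal F$ to resemble $\mathcal R$ itself. If $K\mathcal R$ is far from $\mathcal R$, a classifier catches what the watermark detector misses. Recent work examines such traces in existing removers (Goonatilake & Ateniese, 2026; Yang et al., 2026). Could a cleverer remover avoid them? Removal only has to disturb fine detail, so one might expect it to be much easier than modeling images.

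In this paper, we show that in statistical terms it is not. Suppose that $\mathcal R$ is atomless and is produced by an unknown $L$-Lipschitz generator, drawn from a prior on a countable family. Let $\varepsilon_n$ be the least expected total variation error with which $\mathcal R$ can be estimated from $n$ images. Consider attacks built from $n$ images that certify a detection advantage of at most $\mathsf W/\sigma$, where $\sigma\le L$. We prove that

$$c\Big(\frac{\sigma}{L}\Big)^2\frac{\varepsilon_{n+1}}{\log(2/\varepsilon_{n+1})}\;\le\;\inf_K\ \mathbb E\,\mathsf{TV}(K\mathcal R,\mathcal R)\;\le\;2\varepsilon_n ,$$

where $c>0$ is absolute. The dimension does not appear. A dimension-free statement with weaker constants holds for attacks that have no certificate.

The idea is that the attacker's uncertainty can carry a watermark. An attack that leaves no trace must preserve almost every distribution that the attacker considers plausible. It must therefore preserve the evidence that an image gives about which of them is true. If there is much evidence of this kind, a watermark can be written into it.

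**Summary of Contributions.** In the setting above, we prove the following.

1. Any no-box attack that erases all watermarks of budget $w$ and leaves a small enough trace implies that $\mathcal R$ can be learned. The required trace and the number of extra images depend only on $L/w$ and the target accuracy (Theorem 1).
2. Certified attacks obey the displayed bounds, and the factor $(\sigma/L)^2$ is optimal (Theorem 2). For watermarks obtained by rejection sampling, the equivalence with learning needs no geometric assumption (Theorem 3).
3. When the attacker's best model has a large enough denoising error, one classifier catches purification with every denoiser (Theorem 4).
4. In a Gaussian model with error $H$, the critical watermark budget has order $H^{-1/4}$ (Theorem 5).

## 2 Prior Work

**Watermark Removal.** Diffusion purification is due to Nie et al. (2022). Saberi et al. (2024) and Zhao et al. (2024) certify it as a removal attack by comparing the attacked versions of watermarked and clean images. Zhang et al. (2024) remove watermarks by a random walk, given a quality oracle and a mixing perturbation oracle. Francati et al. (2025) bound the fraction of symbol changes that a watermark can tolerate. These results do not determine how much data an attacker needs to make its outputs distributed like real images.

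**Classifier-based Detectors.** Goonatilake & Ateniese (2026) make forensic stealth a requirement for successful removal. Yang et al. (2026) train classifiers to recognize particular removal pipelines. Saberi et al. (2024) and Yao (2026) study the limits of classifiers used without a watermark. To our knowledge, no earlier theorem relates the stealth of arbitrary removers to distribution learning.

**Techniques.** A channel that preserves a family of distributions *exactly* must preserve its minimal sufficient statistic (see Blackwell, 1953; Koashi & Imoto, 2002). We need an approximate version with no dependence on dimension. We use correlated sampling (Kleinberg & Tardos, 2002; Angel & Spinka, 2019) and the conductance method of Lovász & Simonovits (1993).

Coloring the cells of a robust hash is a known way to watermark (Hou et al., 2024). So are dithered quantization (Chen & Wornell, 2001) and pairing a robust mark with a fragile check (Deguillaume et al., 2003). Our fourth-root threshold is related to the square-root law of steganography (Filler et al., 2009). The Lipschitz generator model follows Fawzi et al. (2018).

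## 3 Traceless Removal of Image Watermarks

We state the results here and prove them in the appendices.

### 3.1 Fundamental constraints for removal attacks

Images are points of $\mathbb R^d$, and $\mathsf W$ is the Wasserstein-1 distance for the $\ell_2$ norm. A watermark of budget $w$ is a distribution $\mathcal F$ with $\mathsf W(\mathcal R,\mathcal F)\le w$. A detector $D$ has evasion error $e_0(\mathcal F,D)=\mathcal F(D=0)$ and spoofing error $e_1(\mathcal R,D)=\mathcal R(D=1)$.

**Definition 1 (Attacks and Learning Error).** An index $\theta$ is drawn from a known prior on a countable set, and real images have law $\mathcal R=\mathcal R_\theta$. An *$n$-sample attack* receives $n$ independent real images, called the corpus. It outputs a Markov kernel $K$, which maps an image $x$ to a random image with law $K_x$. The *learning error* is
$$\varepsilon_n=\inf_{\widehat{\mathcal R}}\mathbb E\,\mathsf{TV}(\widehat{\mathcal R},\mathcal R),$$
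where the infimum is over all estimators that use $n$ real images.

Like purification, these attacks are no-box. They see neither the key nor other watermarked images, and they do not query the detector.

**Definition 2 (Residual and Trace).** The residual of $K$ at budget $w$ and the trace of $K$ are
$$\mathsf{res}_w(K)=\sup_{\mathcal F:\ \mathsf W(\mathcal R,\mathcal F)\le w}\mathsf{TV}(K\mathcal F,K\mathcal R),\qquad \mathsf{trace}(K)=\mathsf{TV}(K\mathcal R,\mathcal R).$$

The theorem of Saberi et al. bounds the residual. When real images are left untouched, the least value of $e_0(K\mathcal F,D)+e_1(\mathcal R,D)$ is $1-\mathsf{TV}(K\mathcal F,\mathcal R)$. The supremum of this distance over watermarks of budget $w$ lies between $\max(\mathsf{trace},\mathsf{res}_w/2)$ and $\mathsf{trace}+\mathsf{res}_w$. So the attacker needs both quantities to be small. As in their theorem, $D$ ranges over all detectors, including those that depend on $\mathcal R$ and $K$.

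Write $\Phi$ for the standard normal distribution function and $A^r$ for the open $r$-neighborhood of a set $A$.

**Definition 3 (Isoperimetry).** A distribution $\mathcal R$ is *$L$-isoperimetric* if it has no atoms and
$$\mathcal R(A^r)\ge\Phi\big(\Phi^{-1}(\mathcal R(A))+r/L\big)$$
for all Borel sets $A$ and all $r>0$.

By the Gaussian isoperimetric inequality, every atomless $L$-Lipschitz image of a standard Gaussian has this property. No density is required.

**Theorem 1.** *Let every $\mathcal R_\theta$ be $L$-isoperimetric, let $0<w\le L$, and let $0<\eta\le1/2$. Put*
$$k=\Big\lceil\exp\big(C(L/w)^2\log^2(1/\eta)\big)\Big\rceil,$$
*where $C$ is an absolute constant. If some $n$-sample attack has $\mathbb E\,\mathsf{res}_w(K)\le\beta$ and $\mathbb E\,\mathsf{trace}(K)\le1/k$, then*
$$\varepsilon_{n+k}\le20\beta+12\eta .$$

Conversely, learning suffices for removal with low distortion. Given an estimate $\widehat{\mathcal R}$, add $\mathcal N(0,s^2I)$ noise and sample from the posterior under $\widehat{\mathcal R}$. This kernel fixes $\widehat{\mathcal R}$. The triangle inequality and the theorem of Saberi et al. give
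$$\mathsf{trace}(K)\le2\,\mathsf{TV}(\widehat{\mathcal R},\mathcal R),\qquad \mathsf{res}_w(K)\le\mathsf{erf}\Big(\frac{w}{2\sqrt2\,s}\Big).\tag{1}$$
On inputs from $\widehat{\mathcal R}$, the mean squared distortion is at most $2s^2$ per coordinate. This is small when $w\ll s\ll L$.

### 3.2 Low Perturbation Budget Watermarks: Certified Attacks

The constants become polynomial when the attack carries a certificate.

**Definition 4 (Certified Attack).** An attack is *$\sigma$-certified* if its kernel always satisfies $\mathsf{TV}(K_x,K_{x'})\le\|x-x'\|/\sigma$ for all $x,x'$.

Equivalently, $\mathsf{TV}(KP,KP')\le\mathsf W(P,P')/\sigma$ for all distributions $P,P'$. Adding $\mathcal N(0,s^2I)$ noise and applying any denoiser is $\sqrt{2\pi}\,s$-certified.

**Theorem 2.** *Let every $\mathcal R_\theta$ be $L$-isoperimetric, and let $0<\sigma\le L$. Over all $\sigma$-certified $n$-sample attacks,*
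$$c\Big(\frac{\sigma}{L}\Big)^2\frac{\varepsilon_{n+1}}{\log(2/\varepsilon_{n+1})}\le\inf_K\mathbb E\,\mathsf{trace}(K)\le2\varepsilon_n,$$
*where $c>0$ is absolute. The order of the factor $(\sigma/L)^2$ cannot be improved.*

Every Bayesian lower bound for learning such distributions is therefore also a lower bound for certified traceless removal.

### 3.3 High Perturbation Budget Watermarks: Arbitrary Distributions

Now consider all watermarks with $\mathcal F\le2\mathcal R$ as measures. An example is to draw two images and release the one that a key prefers. Such a watermark may affect content, so erasing all of them is a task for attacks that regenerate the image.

**Theorem 3.** *For every prior on a countable family of distributions on a standard Borel space, the infimum over $n$-sample attacks satisfies*
$$\frac{\varepsilon_{n+1}}{40}\le\inf_K\ \mathbb E\sup_{\mathcal F\le2\mathcal R}\mathsf{TV}(K\mathcal F,\mathcal R)\le\varepsilon_n .$$

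The lower bound is not immediate, because $K_x$ need not be close to $\mathcal R$ for any $x$. One step of a walk on a sparse expander is an example. This theorem is what keeps the dimension out of Theorem 2: it lets us use mixing from a warm start in place of mixing from a single image.

## 4 Removal-Trace Trade-off against Classifier-based Detectors

The traces guaranteed in Section 3 may be small constants. We now give two settings in which a single classifier has errors near zero.

Let $Q$ be the mean of $\mathcal R$ given the corpus. This is the attacker's best model under log loss. Write $P_t=P*\mathcal N(0,tI)$, and define
$$a_t=\log\frac{d\mathcal R_t}{dQ_t},\qquad J_t=\mathbb E_{\mathcal R_t}\|\nabla a_t\|^2,\qquad \Delta_t=\mathsf{KL}(\mathcal R\|Q)-\mathsf{KL}(\mathcal R_t\|Q_t).$$
Thus $J_t$ is the score-matching error of $Q$ at noise variance $t$.

**Theorem 4.** *Let every $\mathcal R_\theta$ be $L$-isoperimetric, and let $a_0$ be locally Lipschitz. Suppose that $J_0,J_t\le J$ and $\Delta_t\ge\Delta>0$ with probability at least $1-\eta$. Then there is a classifier $D$, depending on $\mathcal R$ and $Q$ but not on the denoiser, such that*
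$$\mathbb E\big[e_0(K\mathcal R,D)+e_1(\mathcal R,D)\big]\le\eta+\frac{9(2L^2+t)J}{\Delta^2}+e^{-\Delta/3}$$
*for every attack that adds $\mathcal N(0,tI)$ noise and then applies a denoiser built from the corpus.*

For watermarked inputs, the bound increases by at most the residual. For smooth densities, de Bruijn's identity gives $\Delta_t=\frac12\int_0^tJ_u\,du$. Suppose that the score error has order $J$ throughout $[0,t]$ and that $t\le L^2$. Then purification is caught once $\sqrt t\gg(L^2/J)^{1/4}$.

In a Gaussian model, the fourth root is the exact order for all no-box attacks. Here the attacker's generator is $\mathcal N(0,I)$, and the true distribution is $H/2$ nats away on average.

**Theorem 5.** *For every $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $C\le H\le d$, let $\theta\sim\mathcal N(0,\frac HdI)$, and let $\mathcal R=\mathcal N(\theta,I)$.*

*(a) Diffusion purification with the model $\mathcal N(0,I)$ and a suitable noise level achieves $\mathbb E\sup_{\mathcal F}\mathsf{TV}(K\mathcal F,\mathcal R)\le\eta$. The supremum is over watermarks of budget $cH^{-1/4}$.*

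*(b) There is a keyed watermark that moves every image by at most $CH^{-1/4}$, and a detector $D$ that knows $\theta$ and the key, such that*
$$\mathbb E\big[e_0(K\mathcal F,D)+e_1(\mathcal R,D)\big]\le\eta$$
*for every kernel $K$ chosen independently of $\theta$ and the key.*

For a fixed error per coordinate, $H$ is proportional to $d$. A watermark of total $\ell_2$ size $O(d^{-1/4})$ then suffices against no-box attacks of any distortion. Purification still erases this watermark, but the classifier catches it doing so.

## 5 Conclusion

We studied watermarks and classifiers as a joint defense. For isoperimetric image distributions, a no-box attacker can evade both only by nearly learning the distribution, and diffusion purification suffices once it has.

The results have limits. They are information-theoretic, and the detectors know $\mathcal R$. In Theorems 1–3, the watermark and detector may also depend on the attack. The constant in Theorem 1 is exponential in $(L/w)^2$, and we do not know the best dependence. Attacks that collect watermarked images or query the detector are not covered.

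## 6 Ethics Statement

This work is theoretical and introduces no new removal tool. A classifier that detects removal can also fire on harmless edits. Its verdict shows that an image departs from the reference distribution, and it should not be treated as evidence of intent.

## A Preliminaries

**Posteriors.** Given the corpus and the attacker's coins, $K$ is fixed and $\theta$ has a posterior law $\pi$. Put $Q=\sum_\theta\pi_\theta\mathcal R_\theta$. Let $p_x$ be the posterior of $\theta$ after one more image $x$, so that
$$\pi_\theta\,\mathcal R_\theta(dx)=p_x(\theta)\,Q(dx).$$
We choose $p_x$ to be a probability vector for every $x$.

Draw $\theta\sim\pi$, then $x\sim\mathcal R_\theta$, then $y\sim K_x$. Given $(x,y)$, the law of $\theta$ is $p_x$. The symbols $\mathbb P$ and $\mathbb E$ average over everything, including the corpus and any auxiliary randomness. The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ average over these images only. We write $\mathcal R$ for $\mathcal R_\theta$.

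**Correction.** A maximal coupling of $KQ$ and $Q$ gives a kernel $y\mapsto y'$ that does not depend on $\theta$. Write $K'$ for the kernel $x\mapsto y'$. Then
$$K'Q=Q,\qquad \mathbb P(y'\ne y)=\mathbb E\,\mathsf{TV}(KQ,Q)\le\mathbb E\,\mathsf{trace}(K).\tag{2}$$

**Correlated sampling** (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). There is a random map $h$ from probability vectors on a countable set to that set, such that $h(p)\sim p$ and
$$\mathsf{TV}(p,p')\le\mathbb P\big(h(p)\ne h(p')\big)\le2\,\mathsf{TV}(p,p')\quad\text{for all }p,p'.\tag{3}$$

**Gaussian estimates.** For $a\le0$ and $0<t\le1$,
$$\Phi(a+t)\ge e^{-at-t^2/2}\,\Phi(a),\qquad \Phi(a+t)-\Phi(a)\ge\tfrac t3\,\Phi(a).\tag{4}$$
Both follow by integrating $\Phi'(z+r)=e^{-zr-r^2/2}\Phi'(z)$. The second also uses $\Phi'(a)\ge\sqrt{2/\pi}\,\Phi(a)$.

## B Proof of Theorem 1

**Statement.** *Under the hypotheses of Theorem 1, $\varepsilon_{n+k}\le20\beta+12\eta$.*

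*Proof.* Put $t=w/(2L)$ and
$$\mu=\Phi\Big(-\frac{\log(1/\eta)}t-\frac t2\Big),\qquad m=\Big\lceil\frac1\eta\log\frac1{\eta\mu}\Big\rceil,\qquad\zeta=\frac\eta{2000\,m}.$$
For $C$ large enough, $k\ge1/(\mu\zeta^3)$. Hence $k\ge1/(\mu\eta^2)$, and $\delta:=\mathbb E\,\mathsf{trace}(K)\le\mu\zeta^3$. By (4), every Borel set $A$ satisfies
$$\mathcal R(A)\le\mu\quad\Longrightarrow\quad\mathcal R(A^{w/2})\ge\mathcal R(A)/\eta.\tag{5}$$

The first lemma says that a remover cannot preserve many small cells.

**Lemma 1.** *Let $C_1,C_2,\dots$ be disjoint Borel sets with $\mathcal R(C_j)\le\mu$. Let $\xi=\sum_j\mathbb P_\theta(x\in C_j,\ y\notin C_j)$. Then*
$$\mathcal R\Big(\bigcup_jC_j\Big)\le5\,\mathsf{res}_w(K)+\eta+10\xi.$$

*Proof.* Let $G_j=\{x\in C_j:K_x(C_j)\ge0.9\}$. By Markov's inequality, the sets $C_j\setminus G_j$ have total mass at most $10\xi$.

Call $x\in G_j$ *isolated* if its distance to every other $G_l$ is at least $w$. The isolated parts of the different $G_j$ have disjoint open $w/2$-neighborhoods. By (5), their total mass is at most $\eta$.

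To each non-isolated $x\in G_j$, assign a point $v(x)$ in some other $G_l$ at distance less than $w$. Choosing from countable dense subsets makes $v$ measurable. Color the cells red or green by independent fair coins. Define a watermark $\mathcal F$ by moving $x$ to $v(x)$ whenever the cell of $x$ is red and the cell of $v(x)$ is green. Its budget is at most $w$.

Each move raises the probability of a green output from at most $0.1$ to at least $0.9$. For some coloring, at least a quarter of the non-isolated mass moves. That mass is therefore at most $5\,\mathsf{res}_w(K)$. ∎

The second lemma says that an attack with a small trace rarely moves an image across a given level of the posterior. Put $a(x)=\log p_x(\theta)$ and $\delta'_\theta=\mathsf{TV}(K'\mathcal R,\mathcal R)$. By (2), $\mathbb E\,\delta'_\theta\le2\delta$. A number $z$ is *crossed* if exactly one of $a(x)$ and $a(y')$ exceeds $z$.

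**Lemma 2.** *For every $z\in\mathbb R$ and $0<s\le1$,*
$$\mathbb P_\theta\big(z\text{ is crossed and }|a(x)-z|\ge s\big)\le2\delta'_\theta/s.$$

*Proof.* Let $S=\{a>z\}$. The signed measure $\nu=\mathcal R-(e^z/\pi_\theta)Q$ is nonnegative on $S$ and nonpositive off $S$. Since $K'Q=Q$,
$$\int|1_S-K'1_S|\,d|\nu|=\int(1_S-K'1_S)\,d\nu=\mathcal R(S)-K'\mathcal R(S)\le\delta'_\theta.$$
The function $|1_S-K'1_S|$ is the probability of crossing given $x$. Moreover $|\nu|\ge|1-e^{z-a}|\,\mathcal R$, and $|1-e^{z-a}|\ge s/2$ when $|a-z|\ge s$. ∎

**Step 1: most images lie on a few levels.** Divide $\mathbb R$ into intervals $(z,z+\zeta]$ by a grid with a uniformly random shift. Call an interval $I$ *heavy* for $\theta$ if $\mathcal R(a\in I)>\mu/2$, and *light* otherwise. Let $A_\theta$ be the set of images whose value of $a$ lies in a heavy interval.

Scan the light intervals from left to right. Cut at the first grid point where their cumulative mass reaches each multiple of $\mu/2$. This uses at most $2/\mu$ cuts and forms groups of mass at most $\mu$. Assign the value $-\infty$ to the first group.

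Mark the cuts and the endpoints of the heavy intervals. There are at most $6/\mu$ marks. The value $a(x)$ is within $\zeta^2$ of the grid with probability $2\zeta$. Lemma 2 with $s=\zeta^2$ therefore gives
$$\mathbb P(\text{some mark is crossed})\le2\zeta+\frac6\mu\cdot\frac{4\delta}{\zeta^2}\le26\zeta.\tag{6}$$

If no mark is crossed, then $a(x)$ and $a(y')$ lie in the same heavy interval or in the same group. Apply Lemma 1 to the preimages of the groups. By (2) and (6), $\mathbb E\,\xi\le27\zeta$. Hence
$$\mathbb P(x\notin A_\theta)\le\rho:=5\beta+2\eta.\tag{7}$$

**Step 2: the attack preserves the truncated posterior.** Put $\tilde p_x(\theta)=p_x(\theta)\,1\{x\in A_\theta\}$. Place the missing mass on an extra symbol, so that $\tilde p_x$ is a probability vector. This vector can be computed without knowing the true $\theta$. By (6),
$$\mathbb E\sum_\theta\big(\tilde p_x(\theta)-\tilde p_{y'}(\theta)\big)_+=\mathbb E\Big[1\{x\in A_\theta\}\Big(1-\frac{\tilde p_{y'}(\theta)}{p_x(\theta)}\Big)_+\Big]\le26\zeta+(1-e^{-\zeta})\le27\zeta.$$
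Both $x$ and $y'$ have law $Q$, so the negative parts have the same expected sum. Thus
$$\mathbb E\,\mathsf{TV}(\tilde p_x,\tilde p_{y'})\le54\zeta.\tag{8}$$

**Step 3: a hash of the posterior takes few values.** Take $m$ independent maps $h_1,\dots,h_m$ as in (3). Partition the images by the value of $(h_1(\tilde p_x),\dots,h_m(\tilde p_x))$, and write $C(x)$ for the cell of $x$. By (2), (3) and (8),
$$\mathbb P\big(y\notin C(x)\big)\le108m\zeta+\delta\le\eta/10.$$
Call a cell *small* if its $\mathcal R$-mass is at most $\mu$. Lemma 1 gives
$$\mathbb P\big(C(x)\text{ is small}\big)\le\rho.\tag{9}$$

Let $B(x)=\{x'\in C(x):\mathsf{TV}(\tilde p_x,\tilde p_{x'})\le\eta\}$. By (3), two images whose vectors are more than $\eta$ apart share a cell with probability at most $(1-\eta)^m\le\eta\mu$. So $\mathbb E\,\mathcal R(C(x)\setminus B(x))\le\eta\mu$. Together with (9), this gives
$$\mathbb E\,\mathcal R\big(B(x)^c\mid C(x)\big)\le\rho+\eta.\tag{10}$$

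**Step 4: the estimator.** Define $N_x=Q(\cdot\mid B(x))$, with an arbitrary choice if $Q(B(x))=0$. This distribution does not depend on $\theta$. We show that it approximates $\mathcal R(\cdot\mid C(x))$.

The law $\mathcal R(\cdot\mid B(x)\cap A_\theta)$ has density proportional to $x'\mapsto\tilde p_{x'}(\theta)$ with respect to $N_x$. For any probability measure $N$ and any $g\ge0$ with positive integral, the normalization of $gN$ is within total variation $\int|g-1|\,dN$ of $N$. Apply this with $g(x')=\tilde p_{x'}(\theta)/p_x(\theta)$, and average over $\theta\sim p_x$:
$$\mathbb E\Big[1\{x\in A_\theta\}\,\mathsf{TV}\big(N_x,\mathcal R(\cdot\mid B(x)\cap A_\theta)\big)\Big]\le\mathbb E\int\sum_\theta|\tilde p_{x'}(\theta)-\tilde p_x(\theta)|\,N_x(dx')\le2\eta.$$

Next, the distance from $\mathcal R(\cdot\mid B(x)\cap A_\theta)$ to $\mathcal R(\cdot\mid C(x))$ is at most
$$\mathcal R(B(x)^c\mid C(x))+\mathcal R(A_\theta^c\mid C(x)).$$
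If $B(x)\cap A_\theta$ is a null set, this sum is at least $1$, so it covers that case too. By (7) and (10), its mean is at most $2\rho+\eta$. Adding $\mathbb P(x\notin A_\theta)$, we obtain
$$\mathbb E\,\mathsf{TV}\big(N_x,\mathcal R(\cdot\mid C(x))\big)\le3\rho+3\eta.\tag{11}$$

Given $k$ fresh images, output $\widehat{\mathcal R}=\frac1k\sum_iN_{x_i}$. The distance from $\frac1k\sum_i\mathcal R(\cdot\mid C(x_i))$ to $\mathcal R$ equals the error of the empirical cell frequencies. At most $1/\mu$ cells are not small. By Cauchy–Schwarz and (9), this error has mean at most $\frac12(\mu k)^{-1/2}+\rho\le\eta+\rho$. Combining this with (11),
$$\varepsilon_{n+k}\le4\rho+4\eta=20\beta+12\eta.\qquad∎$$

## C Proof of Theorem 2

**Statement.** *The least expected trace of a $\sigma$-certified $n$-sample attack lies between $c(\sigma/L)^2\varepsilon_{n+1}/\log(2/\varepsilon_{n+1})$ and $2\varepsilon_n$.*

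*Proof.* The upper bound is (1) with $s=\sigma/\sqrt{2\pi}$. For the lower bound, we iterate $K$ and apply Theorem 3.

Fix $\theta$ and $K$, and put $\delta_\theta=\mathsf{trace}(K)$. By maximal coupling, change $y$ with probability $\delta_\theta$ to obtain $y^*$ with law exactly $\mathcal R$. The resulting kernel $K^*$ has stationary law $\mathcal R$. It depends on $\theta$ and is used only in the analysis.

**Conductance.** For a set $A$, put $b=\mathcal R(A)$, $\bar b=\min(b,1-b)$, and
$$\varphi(A)=\mathbb P_\theta(x\in A,\ y^*\notin A)=\mathbb P_\theta(x\notin A,\ y^*\in A).$$
By certification, the sets
$$A_1=\{x\in A:K_x(A)\ge2/3\},\qquad A_0=\{x\notin A:K_x(A)\le1/3\}$$
are at distance at least $\sigma/3$. Let $M$ be the mass outside $A_0\cup A_1$. Markov's inequality gives $M\le3(2\varphi(A)+\delta_\theta)$.

If $M<\bar b/2$, both sets have mass at least $\bar b/2$. Isoperimetry and (4), applied to the lighter set, then give $M\ge\sigma\bar b/(18L)$. This bound also holds if $M\ge\bar b/2$. Therefore
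$$\varphi(A)\ge\gamma(\bar b-b_0),\qquad\text{where }\gamma=\frac\sigma{108L},\quad b_0=\frac{\delta_\theta}{2\gamma}.\tag{12}$$

**Mixing from a warm start.** We follow Lovász & Simonovits (1993), and give the details because $K^*$ need not be reversible. Let $\mathcal F_j$ be the law after $j$ steps of $(I+K^*)/2$, started from $\mathcal F\le2\mathcal R$. Then $\mathcal F_j\le2\mathcal R$. The function
$$\Lambda_j(b)=\sup\Big\{\int g\,d(\mathcal F_j-\mathcal R):\ 0\le g\le1,\ \int g\,d\mathcal R=b\Big\}$$
is concave and at most $\bar b$. Since $\mathcal R$ is atomless, an indicator attains the supremum.

For any $A$, write $1_A+K^*1_A=g_1+g_2$, where $g_1=1_A\,K^*1_A$ and $g_2=1_A+1_{A^c}K^*1_A$. These functions take values in $[0,1]$, and their means are $b-\varphi(A)$ and $b+\varphi(A)$. Put $\psi(b)=(\bar b-b_0)_+$. Concavity and (12) give
$$\Lambda_{j+1}(b)\le\tfrac12\Lambda_j\big(b-\gamma\psi(b)\big)+\tfrac12\Lambda_j\big(b+\gamma\psi(b)\big).$$
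Since $\frac12(\sqrt{1-\gamma}+\sqrt{1+\gamma})\le1-\gamma^2/8$, induction yields
$$\Lambda_j(b)\le b_0+(1-\gamma^2/8)^j\sqrt{\psi(b)}.$$
Hence $\mathsf{TV}(\mathcal F_T,\mathcal R)\le b_0+e^{-T\gamma^2/8}$.

**Conclusion.** The kernel $\overline K=((I+K)/2)^T$ is an $n$-sample attack. Couple its walk with the walk above. Because $\mathcal F_j\le2\mathcal R$, they separate with probability at most $\delta_\theta$ in each step. Thus
$$\sup_{\mathcal F\le2\mathcal R}\mathsf{TV}(\overline K\mathcal F,\mathcal R)\le\Big(T+\frac1{2\gamma}\Big)\delta_\theta+e^{-T\gamma^2/8}.$$
We may assume $\varepsilon_{n+1}>0$. Take $T=\lceil8\gamma^{-2}\log(80/\varepsilon_{n+1})\rceil$. Theorem 3 gives
$$\varepsilon_{n+1}\le80\,T\,\mathbb E\,\delta_\theta+\varepsilon_{n+1}/2,$$
which is the lower bound.

**Optimality of the factor.** Take $n=0$, $L=1$, $\mathcal R=\mathcal N(\theta,I)$ and $\theta\sim\mathcal N(0,I/d)$. Given one image, two independent posterior draws of $\theta$ differ by $\mathcal N(0,\frac2{d+1}I)$. The triangle inequality then bounds $\varepsilon_1$ below by an absolute constant.

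The attack $K_x=\mathcal N(\bar\alpha x,(1-\bar\alpha^2)I)$ with $\bar\alpha=1-\sigma^2/2$ is $\sigma$-certified. It maps $\mathcal R$ to $\mathcal N(\bar\alpha\theta,I)$, so its expected trace is at most $\sigma^2/2$. Rounding $\theta$ to a fine grid makes the family countable and changes these quantities arbitrarily little. ∎

## D Proof of Theorem 3

**Statement.** *Let $\tau_\theta=\sup_{\mathcal F\le2\mathcal R}\mathsf{TV}(K\mathcal F,\mathcal R)$ and $\tau=\mathbb E\,\tau_\theta$. Then $\varepsilon_{n+1}\le40\tau$, and $\inf_K\tau\le\varepsilon_n$.*

*Proof.* For the upper bound, ignore the input and sample from $\widehat{\mathcal R}$. For the lower bound, note first that $\mathsf{trace}(K)\le\tau_\theta$.

**Step 1: the posterior weight of the truth is nearly constant.** By continuity, there is $\lambda_\theta>0$ such that $u(x)=\lambda_\theta/p_x(\theta)$ satisfies $\mathbb E_\theta\min(u(x),2)=1$. The watermark $\mathcal F=\min(u,2)\,\mathcal R$ satisfies both $\mathcal F\le2\mathcal R$ and $\mathcal F\le(\lambda_\theta/\pi_\theta)Q$.

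Since $K'Q=Q$, we also have $K'\mathcal F\le(\lambda_\theta/\pi_\theta)Q$. On $\{u<1\}$, the right side equals $u\mathcal R$. Therefore
$$\mathbb E_\theta(1-u(x))_+\le\mathsf{TV}(K'\mathcal F,\mathcal R)\le\tau_\theta+2\,\mathbb P_\theta(y\ne y').$$
By (2) and the choice of $\lambda_\theta$,
$$\mathbb E(1-u(x))_+=\mathbb E\big(\min(u(x),2)-1\big)_+\le3\tau.$$

**Step 2: the attack preserves the posterior.** We use the inequalities $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$, and $(1-1/u)_+\le(\min(u,2)-1)_+$. The law of $y$ is within $\tau_\theta$ of $\mathcal R$, so
$$\mathbb E\,\mathsf{TV}(p_x,p_y)=\mathbb E\Big(1-\frac{u(x)}{u(y)}\Big)_+\le3\tau+(3\tau+\tau)=7\tau.$$

**Step 3: independent images have nearly the same posterior.** Take $h$ from (3), and color the indices green by independent fair coins. Let $G$ be the set of images $x$ for which $h(p_x)$ is green. By Step 2,
$$\mathbb P\big(1_G(x)\ne1_G(y)\big)\le7\tau.$$

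Put $b=\mathcal R(G)$ and $b'=K\mathcal R(G)$. Both measures $\mathcal F_\pm=(1\pm(1_G-b))\,\mathcal R$ are admissible watermarks. Hence
$$2\big(\mathbb P_\theta(x\in G,\,y\in G)-bb'\big)=K\mathcal F_+(G)-K\mathcal F_-(G)\le2\tau_\theta.$$
Since $|b-b'|\le\tau_\theta$, it follows that
$$\mathbb P_\theta\big(1_G(x)\ne1_G(y)\big)\ge b+b'-2bb'-2\tau_\theta\ge2b(1-b)-3\tau_\theta.$$
So $\mathbb E[2b(1-b)]\le10\tau$. For independent $x_1,x_2\sim\mathcal R$, (3) now gives
$$\mathbb E\,\mathsf{TV}(p_{x_1},p_{x_2})\le2\,\mathbb P\big(1_G(x_1)\ne1_G(x_2)\big)\le20\tau.$$

**Step 4: posterior sampling learns.** Draw $\theta'\sim p_x$ and output $\mathcal R_{\theta'}$. Given the corpus, the law of $(\theta,\theta',x)$ is $P=p_x(\theta)p_x(\theta')Q(dx)$. It is symmetric in $\theta$ and $\theta'$. Let $S$ be its marginal on $(\theta,\theta')$, and put
$$P_1=S(\theta,\theta')\,\mathcal R_\theta(dx),\qquad P_2=S(\theta,\theta')\,\mathcal R_{\theta'}(dx).$$
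The law $P_1$ arises when $\theta'$ is drawn from the posterior of an independent image from $\mathcal R_\theta$. Step 3 therefore gives $\mathbb E\,\mathsf{TV}(P,P_1)\le20\tau$. By symmetry, the same bound holds for $P_2$. Thus
$$\mathbb E\,\mathsf{TV}(\mathcal R_\theta,\mathcal R_{\theta'})=\mathbb E\,\mathsf{TV}(P_1,P_2)\le40\tau.\qquad∎$$

## E Proof of Theorem 4

**Statement.** *One classifier has expected total error at most $\eta+9(2L^2+t)J/\Delta^2+e^{-\Delta/3}$ against every denoiser.*

*Proof.* When the hypotheses on $J_0$, $J_t$ and $\Delta_t$ fail, use a constant classifier. This contributes at most $\eta$. Otherwise, flag $y$ when
$$a_0(y)\le\mathsf{KL}(\mathcal R\|Q)-\Delta/3.$$

An $L$-isoperimetric law satisfies the Poincaré inequality $\operatorname{Var}f\le L^2\,\mathbb E\|\nabla f\|^2$, and Poincaré constants are subadditive under convolution (Bakry et al., 2014). So
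$$\operatorname{Var}_{\mathcal R}a_0\le L^2J,\qquad\operatorname{Var}_{\mathcal R_t}a_t\le(L^2+t)J.$$
Chebyshev's inequality gives $e_1\le9L^2J/\Delta^2$.

Let $\tilde x$ be the noisy image and $y$ the denoised one. Given $(\tilde x,y)$, the posterior probability of $\theta$ is $\pi_\theta e^{a_t(\tilde x)}$. Also $\sum_\theta\pi_\theta e^{a_0(y)}=1$. Hence $\mathbb E\,e^{a_0(y)-a_t(\tilde x)}\le1$.

If $y$ is not flagged, then $a_0(y)-a_t(\tilde x)>\Delta/3$ or $a_t(\tilde x)>\mathsf{KL}(\mathcal R_t\|Q_t)+\Delta/3$. By the inequalities of Markov and Chebyshev, these events contribute at most $e^{-\Delta/3}$ and $9(L^2+t)J/\Delta^2$. ∎

## F Proof of Theorem 5

**Statement.** *In the Gaussian model, purification evades all detectors at budget $cH^{-1/4}$, and one watermark and detector catch every no-box attack at budget $CH^{-1/4}$.*

*Proof of (a).* Purification with the model $\mathcal N(0,I)$ has kernel $K_x=\mathcal N(\bar\alpha x,(1-\bar\alpha^2)I)$. Choose $1-\bar\alpha=\eta/\sqrt H$. Then $K\mathcal R=\mathcal N(\bar\alpha\theta,I)$, and
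$$\mathbb E\,\mathsf{trace}(K)\le\frac{(1-\bar\alpha)\sqrt H}{\sqrt{2\pi}}\le\frac\eta2,\qquad\mathsf{res}_w(K)\le\frac w{\sqrt{2\pi(1-\bar\alpha)}}.$$
The residual is at most $\eta/2$ when $w\le\eta^{3/2}H^{-1/4}$.

*Proof of (b).* The key is a uniform unit vector $u$ and an independent uniform shift $\phi\in[0,1)$. For a step size $\ell$, the watermark moves an image along $u$ to the nearest point $x$ with $\langle u,x\rangle\in\ell(\mathbb Z+\phi)$.

The signed displacement is uniform on $[-\ell/2,\ell/2]$ and independent of $\theta$, $u$ and the original image. So the law of $(\theta,u,x)$ is within total variation $\ell$ of the *ideal law*, under which $x\sim\mathcal N(\theta,I)$ and $u$ is independent of $(\theta,x)$.

Put $\kappa=H/(d+H)$, so that $\kappa d\ge H/2$ and $\kappa^2d\le H$. Define
$$f(y)=2\langle\theta,y\rangle-\kappa\|y\|^2,\qquad\bar f=\mathbb E_{\mathcal R}f.$$
A direct computation gives $\operatorname{Var}_{\mathcal R}f=4(1-\kappa)^2\|\theta\|^2+2\kappa^2d$. The mean of this variance is at most $6H$.

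Set $A=24/\eta$ and $\alpha=\eta/12$. The detector flags $y$ if
$$f(y)<\bar f-A\sqrt H\qquad\text{or}\qquad\operatorname{dist}\big(\langle u,y\rangle,\ \ell(\mathbb Z+\phi)\big)\le\alpha\ell.$$
Its expected spoofing error is at most $6/A^2+2\alpha$.

An attacked image $y$ escapes only if $f(y)\ge\bar f-A\sqrt H$ and $|\langle u,y-x\rangle|>\alpha\ell$. We bound this event under the ideal law, at a cost of $\ell$. Except with probability $6/A^2$, we have $f(x)\le\bar f+A\sqrt H$. Escape then requires $f(y)-f(x)\ge-2A\sqrt H$.

Given $(x,y)$, we can write $\theta=\kappa x+\sqrt\kappa\,g$ with $g$ standard Gaussian. With $r^2=\kappa\|y-x\|^2$,
$$f(y)-f(x)=2\sqrt\kappa\,\langle g,y-x\rangle-r^2\sim\mathcal N(-r^2,4r^2).$$
There are two cases.

- If $r^2\ge4A\sqrt H$, escape requires a deviation of at least $r^2/2$ from the mean. This has probability at most $16/r^2\le4/A$.
- If $r^2<4A\sqrt H$, then $\mathbb E_u\langle u,y-x\rangle^2=\|y-x\|^2/d\le8A/\sqrt H$. Escape has probability at most $8A/(\alpha^2\ell^2\sqrt H)$.

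The expected sum of the two errors is therefore at most
$$\frac{12}{A^2}+2\alpha+\ell+\frac4A+\frac{8A}{\alpha^2\ell^2\sqrt H}.$$
Choose $\ell=C_1H^{-1/4}$, with $C_1=C_1(\eta)$ making the last term equal to $\eta/6$. Then choose $C\ge C_1$ so large that $\ell\le\eta/6$ whenever $H\ge C$. The total is at most $\eta$. ∎
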